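\documentclass[a4paper,11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Q{{\mathbb Q}}
\def\K{{\mathbb K}}
\newcommand{\ft}{{\mathcal F}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cP}{{\mathcal P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sumsets and phase retrieval of finite rank]{Sumsets, arithmetic progressions and phase retrieval of finite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the zeros of functions $\sum_{j=1}^r F_j\overline{H_j}$, where $F_j,H_j$ are entire functions on $\C^d$ of growth $O(e^{\alpha|z|^2})$. The case $r=2$ contains Gabor phase retrieval, and larger $r$ correspond to mixed quantum states and to other windows. We prove that such a function is zero if it vanishes on a sumset $A+B+S+\dots+S$ with $r-1$ copies of $S$. Here $A$ and $B$ are arbitrary sufficiently fine nets, and $S$ is a finite set which does not lie on equidistant parallel hyperplanes. For $d\geq2$ we also require a Diophantine condition, which is automatic if $S$ has algebraic coordinates. It follows that, in every dimension, the least number of translates of a sufficiently fine lattice on which the Husimi function separates the density operators of rank at most $m$ is exactly $2m$. It also follows that all sufficiently small dilates of a planar cut-and-project set separate these operators, unless the set lies on equidistant parallel lines.
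\end{abstract}

\maketitle

\section{Introduction and results}\label{sec:1}

\subsection{General statement}

For $\alpha>0$, let $\ft_\alpha$ be the space of entire functions $F$ on $\C^d$ for which $|F(z)|e^{-\alpha|z|^2}$ is bounded. We call $\cU\subseteq\C^d$ a \emph{uniqueness set of rank $r$ for $\ft_\alpha$} if, for all $F_j,H_j\in\ft_\alpha$,
$$
\sum_{j=1}^r F_j\overline{H_j}=0 \ \text{ on } \cU \quad\implies\quad \sum_{j=1}^r F_j\overline{H_j}=0 \ \text{ on } \C^d .
$$
The choice $F\overline F-H\overline H$ shows that the values of $|F|$ on a uniqueness set of rank $2$ determine $F\in\ft_\alpha$ up to a unimodular constant. For $\alpha=\pi/2$ this includes the Gabor phase retrieval problem in $L^2(\R^d)$.

Uniqueness has an arithmetic obstruction. By an \emph{arithmetic progression of hyperplanes} (of lines, if $d=1$) we mean a set
\begin{equation}\label{eq:AP}
\{z\in\C^d:\im(\xi\cdot z)\in\pi\Z+b\},\qquad \xi\in\C^d\setminus\{0\},\quad b\in\R,
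\end{equation}
where $\xi\cdot z=\sum\xi_jz_j$. By Kronecker's theorem, a nonempty set $S$ lies in no such progression exactly when $S-S$ generates a dense subgroup of $\C^d$. Gabor phase retrieval fails on the sets \eqref{eq:AP}, and hence on all lattices. This goes back to Alaifari and Wellershoff \cite{AW} and to Grohs and Liehr \cite{GL1,GL2}. Liehr \cite{Liehr} asked whether a general principle lies behind these failures. He proved that a union of parallel lines in $\C$ allows phase retrieval of entire functions if and only if it is not contained in an arithmetic progression of lines.

Liehr's proof reflects the quotient $F/H$ across the lines. A discrete set offers no line to reflect across, and for $r>2$ there is no quotient. This leads to the following question.

\begin{quote}
\emph{Do arithmetic progressions still govern uniqueness when the sampling set is discrete and the rank is arbitrary?}
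\end{quote}

We show that they do for sets with enough additive structure. A set $A$ is \emph{$\delta$-dense} if it meets every closed ball of radius $\delta$. We write $S^{[k]}=S+\dots+S$ for the $k$-fold sumset, with $S^{[0]}=\{0\}$. For $S=\{s_0,\dots,s_q\}$ and $N\in\N$ put
$$
G_N(S)\coloneqq\Big\{\sum_{j=1}^q k_j(s_j-s_0):k_j\in\Z,\ |k_j|\leq N\Big\}.
$$
We call $S$ \emph{Diophantine} if there is $\kappa>0$ such that $\dist(z,G_N(S))=O(N^{-\kappa})$ as $N\to\infty$, uniformly for $z$ in bounded sets. This property is preserved by translations and dilations. A finite set with algebraic coordinates is Diophantine unless it lies in an arithmetic progression of hyperplanes (Lemma \ref{lma:dioph}). The main result is the following.

\begin{theorem}\label{thm:main}
For all $d,r,q\in\N$ and $\alpha>0$ there exists $\delta>0$ with the following property. Let $A,B\subseteq\C^d$ be $\delta$-dense. Let $S\subseteq\C^d$ be a set of at most $q+1$ points which is not contained in an arithmetic progression of hyperplanes. If $d\geq2$, assume in addition that $S$ is Diophantine. Then
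$$
A+B+S^{[r-1]}
$$
is a uniqueness set of rank $r$ for $\ft_\alpha$.
\end{theorem}

The sets $A$ and $B$ need no structure, and $\delta$ depends neither on the diameter of $S$ nor on its Diophantine constants. The number $r-1$ cannot be lowered, by Theorem \ref{thm:periodic}(3) below. In the plane we obtain an exact counterpart of Liehr's theorem.

\begin{theorem}\label{thm:dichotomy}
For all $r\geq2$ and $\alpha>0$ there exists $\delta>0$ with the following property. Let $\Lambda\subseteq\C$ be $\delta$-dense and contained in a finitely generated additive group. Then $\Lambda^{[r+1]}$ is a uniqueness set of rank $r$ for $\ft_\alpha$ if and only if $\Lambda$ is not contained in an arithmetic progression of lines.
\end{theorem}

\subsection{Periodic sets and mixed states}

If $A=B$ is a lattice, then the set in Theorem \ref{thm:main} is periodic and uniformly discrete.

\begin{theorem}\label{thm:periodic}
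For all $d\in\N$, $r\geq2$ and $\alpha>0$ there exists $\delta>0$ with the following property. Let $\Gamma\subseteq\C^d$ be a $\delta$-dense lattice with basis $\gamma_1,\dots,\gamma_{2d}$, let $\theta\in\R^{2d}$, and put
$$
s=\sum_{j=1}^{2d}\theta_j\gamma_j,\qquad \cU=\Gamma+\{0,s,\dots,(r-1)s\}.
$$
\begin{enumerate}
\item If $d=1$, then $\cU$ is a uniqueness set of rank $r$ for $\ft_\alpha$ if and only if $1,\theta_1,\theta_2$ are linearly independent over $\Q$.
\item For every $d$, the set $\cU$ is a uniqueness set of rank $r$ for $\ft_\alpha$ if there are $c,\tau>0$ with $\dist(k\cdot\theta,\Z)\geq c|k|^{-\tau}$ for all $k\in\Z^{2d}\setminus\{0\}$.
\item No union of $r-1$ translates of a lattice, however fine, is a uniqueness set of rank $r$ for $\ft_\alpha$.
\end{enumerate}
\end{theorem}

The condition in (2) holds for almost every $\theta$. It also holds if the $\theta_j$ are square roots of distinct primes.

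Let $\varphi(t)=e^{-\pi|t|^2}$ and $\varphi_{x,\omega}(t)=e^{2\pi i\omega\cdot t}\varphi(t-x)$. Throughout, $(x,\omega)\in\R^{2d}$ is identified with $z=x-i\omega\in\C^d$. The \emph{Husimi function} of an operator $T$ on $L^2(\R^d)$ is
$$
\mathcal Q_T(x,\omega)\coloneqq\langle T\varphi_{x,\omega},\varphi_{x,\omega}\rangle .
$$
A \emph{density operator} is a positive operator of trace one. We say that $\cU$ \emph{separates the states of rank at most $m$} if two density operators of rank at most $m$ are equal whenever their Husimi functions agree on $\cU$. If $T=\langle\cdot,f\rangle f$, then $\mathcal Q_T$ is the squared modulus of the Gabor transform of $f$.

\begin{corollary}\label{cor:states}
Let $d,m\in\N$. Every uniqueness set of rank $2m$ for $\ft_{\pi/2}$ separates the states of rank at most $m$. No union of $2m-1$ translates of a lattice does. Hence there is $\delta=\delta(d,m)>0$ such that, for every $\delta$-dense lattice, the least number of translates whose union separates these states is $2m$.
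\end{corollary}

\subsection{Quasicrystals}

Let $\mathcal L$ be a lattice in $\C^d\times\R^e$ and let $\pi_1,\pi_2$ be the two projections. Assume that $\pi_2(\mathcal L)$ is dense in $\R^e$. For a bounded set $\Omega\subseteq\R^e$ with nonempty interior, the \emph{cut-and-project set}
$$
\Lambda(\Omega)\coloneqq\{\pi_1(p):p\in\mathcal L,\ \pi_2(p)\in\Omega\}
$$
is uniformly discrete, and it is $R$-dense for some $R$ \cite{Meyer}. Matei and Meyer \cite{MM} showed that certain sets of this kind outperform lattices in linear sampling. Here a similar contrast occurs: a single quasicrystal, suitably scaled, serves every rank.

\begin{theorem}\label{thm:quasi}
Let $\Lambda=\Lambda(\Omega)\subseteq\C^d$ be a cut-and-project set. If $d\geq2$, assume that the points of $\pi_1(\mathcal L)$ have algebraic coordinates. The following are equivalent.
\begin{enumerate}
\item $\Lambda$ is not contained in an arithmetic progression of hyperplanes.
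\item For all $r\in\N$ and $\alpha>0$ there is $t_0>0$ such that $t\Lambda$ is a uniqueness set of rank $r$ for $\ft_\alpha$ whenever $0<t\leq t_0$.
\item For some $t>0$, the set $t\Lambda$ separates the states of rank one.
\end{enumerate}
\end{theorem}

For example, with $\zeta=e^{\pi i/4}$, these statements hold for
$$
\Lambda=\Big\{\sum_{j=0}^3k_j\zeta^j: k\in\Z^4,\ \Big|\sum_{j=0}^3k_j\zeta^{3j}\Big|\leq1\Big\}\subseteq\C .
$$

\subsection{Other windows}

Higher ranks are useful even for the recovery of a single signal. Write $V_gf(x,\omega)=\int f(t)\overline{g(t-x)}e^{-2\pi i\omega\cdot t}\,dt$ for the short-time Fourier transform. An \emph{exponential polynomial} is a finite linear combination of functions $t^\beta e^{a\cdot t}$ with $\beta\in\N_0^d$ and $a\in\C^d$.

\begin{corollary}\label{cor:windows}
Let $g=P\varphi$, where $P\neq0$ is an exponential polynomial. There is $r=r(g)$ such that, for every uniqueness set $\cU$ of rank $r$ for $\ft_{2\pi}$, the values of $|V_gf|$ on $\cU$ determine every $f\in L^2(\R^d)$ up to a unimodular constant.
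\end{corollary}

These windows are the nonzero finite linear combinations of time-frequency shifts of Hermite functions. By Theorems \ref{thm:periodic} and \ref{thm:quasi}, each of them allows phase retrieval from a periodic set and from a quasicrystal, both uniformly discrete.

\subsection{Earlier work and method}

Square-root lattices, which have infinite density, allow Gabor phase retrieval when they are fine enough \cite{GL3,CLS}. Uniqueness sets of finite density, made of clusters, were found by Grohs, Liehr and Rathmair \cite{GLR}. Lattices suffice if several windows are used \cite{GLR2}, or if the entire functions have small exponential type \cite{Wellershoff}. The closest result is due to de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT}. They proved that uniformly discrete uniqueness sets exist for all of $L^2(\R^d)$, for the Gaussian and a class of related windows. Theorem \ref{thm:main} goes beyond existence: it gives an arithmetic criterion that can be checked on a given set, and it holds in every rank. Two limitations should be noted. Our proof gives no numerical value of $\delta$, and we do not know whether the Diophantine condition is needed for $d\geq2$.

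The proof follows the pattern of the auxiliary function method of transcendence theory \cite{Waldschmidt}. Interpolation on $A$ and a dimension count produce a vector-valued polynomial in $2d$ variables which almost annihilates $(F_1,\dots,F_r)$. The set $B$ forces its translates by $S^{[r-1]}$ to be almost linearly dependent. The resulting invariant subspace takes the place of the quotient $F/H$. The dimension count was suggested by theorems of Serrano and Reider on curves in algebraic surfaces \cite{Serrano,Reider}, although these are not used. For $d=1$, the last step is a version of the double reflection in \cite{Liehr}.

\section{Proof of Theorem \ref{thm:main}}

Let $\cP_m$ be the space of holomorphic polynomials on $\C^d$ of degree at most $m$. In any number of variables, the maximum principle gives
\begin{equation}\label{eq:growth}
\max_{|x|\leq tR}|P(x)|\leq t^{\deg P}\max_{|x|\leq R}|P(x)|,\qquad t\geq1 .
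\end{equation}
For $A\subseteq\C^d$ and $m\in\N$ we put $A_m\coloneqq\{a\in A:|a|\leq7\sqrt m\}$. The first lemma is a standard sampling argument for Fock spaces.

\begin{lemma}\label{lma:norming}
If $A\subseteq\C^d$ is $1$-dense and $P\in\cP_m$, then
$$
|P(z)|\leq3e^{|z|^2/64}\sup_{a\in A_m}|P(a)|,\qquad z\in\C^d.
$$
\end{lemma}

\begin{proof}
Let $P\neq0$ and $\beta=1/64$. The function $t^me^{-\beta t^2}$ decreases for $t^2\geq32m$. By \eqref{eq:growth}, $|P(z)|e^{-\beta|z|^2}$ therefore attains its maximum $M$ at a point $z_0$ with $|z_0|^2\leq32m$. The entire function
$$
h(y)=P(z_0+y)e^{-2\beta y\cdot\overline{z_0}}/P(z_0)
$$
satisfies $h(0)=1$ and $|h(y)|\leq e^{\beta|y|^2}$. The Schwarz lemma on the ball of radius $8$ gives $|h(y)-1|\leq(e+1)/8<1/2$ for $|y|\leq1$. Choose $a=z_0+y\in A$ with $|y|\leq1$. Then $a\in A_m$ and $|P(a)|=|h(y)|Me^{\beta(|a|^2-|y|^2)}\geq M/3$.
\end{proof}

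The next lemma moves a finite configuration of points away from the zeros of a polynomial.

\begin{lemma}\label{lma:avoid}
Let $P$ be a polynomial on $\C^k$ of degree at most $m\geq1$, and let $R,\rho>0$. Let $Y\subseteq\C^k$ be a nonempty finite set with $|y|\leq\rho$ for all $y\in Y$. Then there is $x$ with $|x|\leq R+\rho$ such that
$$
|P(x+y)|\geq(C_k\,\#Y)^{-4m\rho/R}\max_{|x'|\leq R}|P(x')|,\qquad y\in Y,
$$
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $P\neq0$, and let the maximum be attained at $x_0$. By \eqref{eq:growth}, the plurisubharmonic function
$$
u(v)=\frac{R}{4m\rho}\log\frac{|P(x_0+4\rho v)|}{|P(x_0)|}
$$
satisfies $u(0)=0$ and $u(v)<1$ for $|v|<1$. For all plurisubharmonic functions with these two properties, $\int_{|v|<1/2}e^{-u}$ is bounded by a constant depending only on $k$ \cite[Theorem 4.4.5]{Hormander}. Averaging over $|v|<1/4$, we find $v$ in this ball with
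$$
\sum_{y\in Y}e^{-u(v+y/(4\rho))}\leq C_k\,\#Y .
$$
Take $x=x_0+4\rho v$.
\end{proof}

For $s\in\C^d$ we write
$$
s^\flat\coloneqq(-s,\overline s)\in\C^d\times\C^d .
$$
The map $s\mapsto s^\flat$ is $\R$-linear. The arithmetic hypotheses on $S$ enter only through the following lemma.

\begin{lemma}\label{lma:scale}
Let $S=\{0,s_1,\dots,s_q\}$ satisfy the assumptions of Theorem \ref{thm:main}. Let $F:\C^d\to\C^r$ be entire with linearly independent components. Put $k=1$ if $d=1$, and $k=2d$ otherwise. There exist $c>0$, $K\in\N$ and $z_0\in\C^d$ with $|z_0|\leq1$ such that the following holds for infinitely many $n$, with $N=n^K$. There are $v_1,\dots,v_k\in\C^d$, orthonormal in $\R^{2d}$, and $y_1,\dots,y_r\in\C^d$ such that:
\begin{enumerate}
\item every point of the cube $I=\{\sum t_iv_i:t\in[0,1]^k\}$ is within distance $n^{-3}$ of $I\cap G_N(S)$;
\item each $(y_j,0)$ has the form $g^\flat+\sum_i t_iv_i^\flat$, where $g\in G_N(S)$, $|g|\leq1$, and $t_i\in\C$, $|t_i|\leq1$;
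\item $|\det(F(z_0+y_1),\dots,F(z_0+y_r))|\geq c$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Case 1: $d\geq2$.} Let the $v_i$ be $e_1,ie_1,\dots,e_d,ie_d$. Choose $K\geq4/\kappa$, with $\kappa$ from the Diophantine condition. Applied to points of $I$ at distance at least $n^{-3}/(4d)$ from its boundary, this condition gives (1) for large $n$. By linear independence there are $y_1,\dots,y_r$ in the unit ball for which (3) holds with $z_0=0$ and some $c>0$. Since
$$
(e_l,0)=-\tfrac12e_l^\flat+\tfrac i2(ie_l)^\flat,
$$
property (2) holds with $g=0$.

\textbf{Case 2: $d=1$.} The group generated by $S$ is dense in $\C$, so three of the $s_j$ are linearly independent over $\Z$. Their combinations with coefficients in $\{0,\dots,M\}$ are $(M+1)^3$ distinct points in a disc of radius $O(M)$. Hence there is $p\in G_M(S)$ with $0<|p|\leq CM^{-1/2}$. Put
$$
v_1=v=p/|p|,\qquad n=\lfloor|p|^{-1/3}\rfloor .
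$$
Then $n\to\infty$ as $M\to\infty$. Moreover, $|p|\leq n^{-3}$ and $M/|p|\leq C^2(n+1)^9$. For large $M$, the multiples $lp$ with $0\leq l\leq1/|p|$ therefore give (1) with $K=10$.

Choose $z_0$ in the unit disc at which the Wronskian of $F$ is nonzero. As $y\to0$, the quotient
$$
y^{-r(r-1)/2}\det\big(F(z_0),F(z_0+y),\dots,F(z_0+(r-1)y)\big)
$$
tends to this Wronskian. Its modulus is thus bounded below for $0<|y|\leq\eta$, for some $\eta>0$. Fix two $\R$-linearly independent elements of the group generated by $S$, both of modulus at most $\min(1/r,\eta/2)$. One of them, say $g$, satisfies $|\im(g\overline v)|\geq c'$, where $c'>0$ does not depend on $v$. We have
$$
g^\flat-\overline g v\,v^\flat=(y,0),\qquad y=-2iv\im(g\overline v),\qquad 2c'\leq|y|\leq\eta .
$$
The points $y_j=(j-1)y$ satisfy (2) and (3) once $n$ is large.
\end{proof}

\subsection*{Moderate and negligible polynomials}

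We organize the error terms by passing to a quotient ring, in the manner of Robinson's asymptotic numbers \cite{LR}. Fix a nonprincipal ultrafilter $\mathfrak U$ on $\N$ and integers $n=n_\nu\to\infty$. In what follows, points and polynomials are sequences indexed by $\nu$, and the index is suppressed. Constants, including those in $O(\cdot)$, are independent of $\nu$.

For a polynomial $P$ in $k$ variables put $\|P\|=\max_{|x|\leq\sqrt n}|P(x)|$. We call $P$ \emph{moderate} if $\deg P=O(n)$ and $\|P\|\leq e^{O(n)}$. We call a moderate $P$ \emph{negligible} if
$$
\lim_{\mathfrak U}\|P\|^{1/n}=0 .
$$
The same words apply to numbers and, componentwise, to vectors. If a moderate $P$ is not negligible, then there is $C$ with $\|P\|\geq e^{-Cn}$ for all $\nu$ in a set belonging to $\mathfrak U$. To bound a finite family depending on $\nu$ uniformly, it suffices to bound every selection from it, since we may select a member of largest norm.

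Mahler's inequalities \cite{Mahler}, together with \eqref{eq:growth}, give
$$
\|P\|\,\|P'\|\leq C^{\deg P+\deg P'}\|PP'\|,
$$
where $C$ depends only on $k$. So the negligible polynomials form a prime ideal in the ring of moderate ones, and the quotient $\cR_k$ is an integral domain. By \eqref{eq:growth}, substituting values of size $O(\sqrt n)$ for some of the variables defines a homomorphism between these rings. For the same reason,
$$
\tau_yP(x)\coloneqq P(x+y),\qquad |y|=O(\sqrt n),
$$
defines an automorphism of $\cR_k$. Let $\K$ be the field of fractions of $\cR_{2d}$. The maps $\tau_y$ extend to automorphisms of $\K$.

An element fixed by several translations is fixed by every product of a bounded number of them. The next lemma allows much longer products, and then complex translations.

\begin{lemma}\label{lma:fixed}
Let $S=\{0,s_1,\dots,s_q\}\subseteq\C^d$, with $q$ independent of $\nu$, and let $N\in\N$ satisfy
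\begin{equation}\label{eq:size}
\rho\log(N+2)\leq\sqrt n,\qquad \rho\coloneqq1+\sum_j|s_j| .
\end{equation}
Suppose that $\psi\in\K$ is fixed by $\tau_{s_j^\flat}$ for $j=1,\dots,q$.
\begin{enumerate}
\item If $g\in G_N(S)$ and $|g|=O(1)$, then $\psi$ is fixed by $\tau_{g^\flat}$.
\item If $v_1,\dots,v_k$ are orthonormal and satisfy Lemma \ref{lma:scale}(1), then $\psi$ is fixed by $\tau_y$ for all $y=\sum t_iv_i^\flat$ with $t_i\in\C$, $|t_i|\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\psi=P/P'$, where $P,P'$ are moderate and $P'$ is not negligible. Put
$$
D_y(x)=P(x+y)P'(x)-P(x)P'(x+y).
$$
Then $\tau_y\psi=\psi$ if and only if $D_y$ is negligible.

(1) Write $g=\sum k_js_j$ with $|k_j|\leq N$, and define
$$
g_l=\sum_j\lfloor lk_j/N\rfloor s_j,\qquad 0\leq l\leq N .
$$
Then $g_0=0$, $g_N=g$ and $|g_l|\leq|g|+\rho=O(\rho)$. Each step $g_{l+1}-g_l$ is one of the $3^q$ sums $\sum\epsilon_js_j$ with $\epsilon_j\in\{-1,0,1\}$. Hence the polynomials $D_{(g_{l+1}-g_l)^\flat}$ are negligible, uniformly in $l$.

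Suppose that $D_{g^\flat}$ is not negligible. Then neither is $D_{g^\flat}P'$. Apply Lemma \ref{lma:avoid} to this product, with $R=\sqrt n$ and $Y=\{g_0^\flat,\dots,g_N^\flat\}$. By \eqref{eq:size}, the factor lost there is $e^{-O(n)}$. For all $\nu$ in a set belonging to $\mathfrak U$, we obtain points $x_l=x+g_l^\flat$ of size $O(\sqrt n)$ at which the product has modulus at least $e^{-Cn}$. Both factors are moderate. After increasing $C$, we therefore have
\begin{equation}\label{eq:lower}
|D_{g^\flat}(x)|\geq e^{-Cn},\qquad |P'(x_l)|\geq e^{-Cn},\quad 0\leq l\leq N .
\end{equation}
Telescoping the values of $P/P'$ gives
$$
\frac{D_{g^\flat}(x)}{P'(x_0)P'(x_N)}=\sum_{l=0}^{N-1}\frac{D_{(g_{l+1}-g_l)^\flat}(x_l)}{P'(x_l)P'(x_{l+1})} .
$$
Since $N\leq e^n$, the number $D_{g^\flat}(x)$ is negligible. This contradicts \eqref{eq:lower}.

(2) For $|x|\leq\sqrt n$, consider $h_x(t)=D_{\sum t_iv_i^\flat}(x)$. This is a polynomial in $t\in\C^k$ of degree at most $m=O(n)$. Let $X$ be the set of $t\in[0,1]^k$ with $\sum t_iv_i\in G_N(S)$. By (1), $\max_X|h_x|$ is negligible, uniformly in $x$. By Markov's inequality, the partial derivatives of $h_x$ are bounded on $[0,1]^k$ by $2m^2\max_{[0,1]^k}|h_x|$. Every point of the cube is within $n^{-3}$ of $X$, and $m^2n^{-3}\to0$. Consequently,
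$$
\max_{[0,1]^k}|h_x|\leq2\max_X|h_x|
$$
for large $\nu$. Bernstein's growth inequality, applied in each variable, gives $|h_x(t)|\leq C^m\max_{[0,1]^k}|h_x|$ whenever all $|t_i|\leq1$. Hence $D_y$ is negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: reductions.} Suppose that the theorem fails for some $d,r,q,\alpha$. Then there is a sequence of counterexamples with $\delta=\delta_\nu\to0$. Each consists of sets $A,B,S$ and a function
$$
Q=\sum_{j=1}^rF_j\overline{H_j}\not\equiv0
$$
which vanishes on $A+B+S^{[r-1]}$. After translating $S$ and $A$, we may write $S=\{0,s_1,\dots,s_q\}$, with repetitions allowed. The sets $S^{[l]}$ then increase with $l$. Represent each $Q$ with the least possible number of terms, pass to a subsequence on which this number is constant, and call it $r$ again. The components of $F=(F_1,\dots,F_r)$ are now linearly independent, and $H=(H_1,\dots,H_r)\neq0$.

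Dilate by $1/(2\delta)$, and replace $A$ and $B$ by maximal subsets with mutual distances at least $1/2$. These subsets are $1$-dense, and a comparison of volumes gives $\#A_m,\#B_m\leq29^{2d}m^d$. After multiplying $F$ and $H$ by constants, we have
$$
|F(z)|,\,|H(z)|\leq e^{\varepsilon|z|^2},\qquad \varepsilon=4\alpha\delta^2\to0 .
$$
With $H^*(w)=\overline{H(\overline w)}$, we can write $Q(z)=F(z)\cdot H^*(\overline z)$.

For each $\nu$, choose $n=n_\nu\geq\nu$ among the integers supplied by Lemma \ref{lma:scale}, with the corresponding $c,N,z_0,v_i,y_j$. We take $n$ so large that \eqref{eq:size} holds, $c\geq e^{-n}$, and $\max_{|z|\leq1}|H(z)|\geq e^{-n}$. This is possible because $c$, $K$, $S$ and $H$ are fixed once $\nu$ is fixed.

Let $\widetilde F$ and $\widetilde H$ be the Taylor polynomials of degree $n$ of $F$ and $H^*$ at the origin. Fix a constant $C$. Cauchy's estimates on the ball of radius $\sqrt{n/\varepsilon}$ show that, for large $\nu$,
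\begin{equation}\label{eq:taylor}
|F-\widetilde F|,\ |H^*-\widetilde H|\leq2(eC\sqrt\varepsilon)^n\qquad\text{on }\{|z|\leq C\sqrt n\}.
\end{equation}
This error is negligible. Thus $\widetilde F$ and $\widetilde H$ are moderate. By the choice of $n$, neither of them is negligible, and
\begin{equation}\label{eq:nondeg}
\det\big(\widetilde F(z_0+y_1),\dots,\widetilde F(z_0+y_r)\big)\quad\text{is not negligible.}
\end{equation}

\textbf{Step 2: an auxiliary polynomial.} Put $U=B_{2rn}+S^{[r-1]}$. Its points have size $O(\sqrt n)$, and $\#U\leq C_0n^d$ with $C_0=C_0(d,r,q)$. Fix an integer $L=L(d,r,q)$ such that
\begin{equation}\label{eq:L}
C_0\big((1+1/L)^d-1\big)\leq\frac1{2\,d!}.
\end{equation}
By Lemma \ref{lma:norming}, no nonzero element of $\cP_{Ln}$ vanishes on $A_{Ln}$. Choose Fekete points in $A_{Ln}$, that is, a subset $\Sigma$ of cardinality $\dim\cP_{Ln}$ whose Vandermonde determinant has the largest modulus. Let $\ell_a\in\cP_{Ln}$, $a\in\Sigma$, be the Lagrange polynomials. Maximality gives $|\ell_a|\leq1$ on $A_{Ln}$. Hence $\|\ell_a\|\leq3e^{n/64}$ by Lemma \ref{lma:norming}.

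For unknown polynomials $\phi_a\in\cP_n$, $a\in\Sigma$, define the $\C^r$-valued polynomial
$$
\Phi(z,w)=\sum_{a\in\Sigma}\ell_a(z)\,\phi_a(w)\,\widetilde H(\overline a+w),\qquad z,w\in\C^d,
$$
and the scalar polynomials
$$
P_u(z)=\Phi(z,\overline u)\cdot\widetilde F(z+u),\qquad u\in U .
$$
Each $P_u$ belongs to $\cP_{(L+1)n}$. We require that it belong to $\cP_{Ln}$. Since $\dim\cP_m=\binom{m+d}{d}$, the number of homogeneous linear conditions imposed on the $\phi_a$ is
$$
\#U\,(\dim\cP_{(L+1)n}-\dim\cP_{Ln})\leq C_0n^d\big((1+1/L)^d-1\big)\dim\cP_{Ln}.
$$
The number of unknown coefficients is
$$
\dim\cP_n\cdot\dim\cP_{Ln}\geq\frac{n^d}{d!}\dim\cP_{Ln}.
$$
By \eqref{eq:L}, there are at least twice as many unknowns as conditions. Take a solution with $\max_a\|\phi_a\|=1$.

The polynomial $\Phi$ is moderate, and its degree in $w$ is at most $2n$. It is not negligible. Indeed, if $\|\phi_a\|=1$, then $\Phi(a,w)=\phi_a(w)\widetilde H(\overline a+w)$ is nonzero in $\cR_d^r$.

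For $a\in\Sigma$ and $u\in U$ we have $Q(a+u)=0$. By \eqref{eq:taylor}, the numbers
$$
P_u(a)=\phi_a(\overline u)\,\widetilde H(\overline{a+u})\cdot\widetilde F(a+u)
$$
are therefore uniformly negligible. Since $P_u\in\cP_{Ln}$, we have $P_u=\sum_aP_u(a)\ell_a$. So the polynomials $P_u$ themselves are uniformly negligible.

Put $\Phi_s=\tau_{s^\flat}\Phi$, that is, $\Phi_s(z,w)=\Phi(z-s,w+\overline s)$. Then $\Phi_s(z,\overline b)\cdot\widetilde F(z+b)=P_{b+s}(z-s)$. We conclude that
\begin{equation}\label{eq:annihilate}
\Phi_s(z,\overline b)\cdot\widetilde F(z+b)=0\ \text{ in }\cR_d,\qquad s\in S^{[r-1]},\quad b\in B_{2rn}.
\end{equation}

\textbf{Step 3: an invariant subspace.} Lemma \ref{lma:norming}, applied in the variable $w$ to the complex conjugate of $B$, has the following consequence.
\begin{itemize}
\item[$(*)$] If $P(z,w)$ is moderate, not negligible, and of degree at most $2rn$ in $w$, then $P(\cdot,\overline b)$ is not negligible for some $b\in B_{2rn}$.
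\end{itemize}
For $0\leq l\leq r-1$, let $W_l\subseteq\K^r$ be the $\K$-linear span of the vectors $\Phi_s$ with $s\in S^{[l]}$. Here $s$ runs through the finitely many formal sums of $l$ of the sequences $0,s_1,\dots,s_q$.

We claim that $W_{r-1}\neq\K^r$. Let $\Delta$ be the determinant of any $r$ of its generators. By \eqref{eq:annihilate} and Cramer's rule, $\Delta(z,\overline b)\widetilde F(z+b)=0$ in $\cR_d^r$ for every $b\in B_{2rn}$. Since $\widetilde F\neq0$ and $\cR_d$ is a domain, $\Delta(\cdot,\overline b)=0$. The degree of $\Delta$ in $w$ is at most $2rn$. Hence $(*)$ gives $\Delta=0$ in $\cR_{2d}$, which proves the claim.

It follows that
$$
1=\dim W_0\leq\dim W_1\leq\dots\leq\dim W_{r-1}\leq r-1 .
$$
If $r=1$, this is already a contradiction. Otherwise $W_l=W_{l+1}$ for some $l\leq r-2$. Call this space $W$. Each $\tau_{s_j^\flat}$ maps $W_l$ into $W_{l+1}$ and preserves dimensions. It therefore maps $W$ onto itself.

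An automorphism of $\K$ preserves $W$ if and only if it fixes all entries of the reduced row echelon basis of $W$. Apply Lemma \ref{lma:fixed} to these entries. In view of Lemma \ref{lma:scale}(2), the space $W$ is preserved by every $\tau_{(y_j,0)}$. Since $\Phi\in W$, we obtain
\begin{equation}\label{eq:inW}
\Phi(z-y_j,w)\in W,\qquad j=1,\dots,r .
\end{equation}

\textbf{Step 4: conclusion.} Let $p=\dim W\leq r-1$. Choose a basis of $W$ among the vectors $\Phi_s$, $s\in S^{[r-1]}$, and let $\Delta$ be a $p\times p$ minor of this basis which is nonzero in $\cR_{2d}$. Then $\Delta\Phi$ is not negligible, and its degree in $w$ is at most $2(p+1)n\leq2rn$. By $(*)$, there is $b\in B_{2rn}$ for which neither $\Delta(\cdot,\overline b)$ nor $\Phi(\cdot,\overline b)$ is negligible.

By \eqref{eq:inW} and Cramer's rule, $\Delta(z,w)\Phi(z-y_j,w)$ is a combination of the basis vectors with coefficients in $\cR_{2d}$. Substitute $w=\overline b$, use \eqref{eq:annihilate}, and cancel $\Delta(z,\overline b)$. After replacing $z$ by $z+y_j$, we get
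$$
\Phi(z,\overline b)\cdot\widetilde F(z+b+y_j)=0\ \text{ in }\cR_d,\qquad j=1,\dots,r .
$$
This square linear system over a domain has the nonzero solution $\Phi(\cdot,\overline b)$. Thus
$$
\det\big(\widetilde F(z+b+y_1),\dots,\widetilde F(z+b+y_r)\big)=0\ \text{ in }\cR_d .
$$
Substituting $z=z_0-b$ contradicts \eqref{eq:nondeg}. This proves the theorem.
\end{proof}

\begin{remark}
A Cartesian product of $d$ planar uniqueness sets of rank $r$ for $\ft_\alpha$ is a uniqueness set of rank $r$ for $\ft_\alpha$ in $\C^d$, as one sees by freeing one variable at a time. For product sets, the planar results therefore extend to every dimension, with the same $\delta$ and without a Diophantine condition.
\end{remark}

\section{Proof of the consequences of Theorem \ref{thm:main}}

We begin with a standard way of verifying the Diophantine condition.

\begin{lemma}\label{lma:dioph}
Let $S\subseteq\C^d$ be a finite set containing $0$ and an $\R$-basis of $\C^d$. Let $\theta^{(1)},\dots,\theta^{(l)}\in\R^{2d}$ be the coordinate vectors of the remaining points in this basis. If there are $c,\tau>0$ with
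\begin{equation}\label{eq:dioph}
\max_j\dist(k\cdot\theta^{(j)},\Z)\geq c|k|^{-\tau},\qquad k\in\Z^{2d}\setminus\{0\},
\end{equation}
then $S$ is Diophantine. In particular, a finite set with algebraic coordinates is Diophantine if it is not contained in an arithmetic progression of hyperplanes.
\end{lemma}

\begin{proof}
Let $\mu$ be the distribution on $\R^{2d}/\Z^{2d}$ of $\sum k_j\theta^{(j)}$, where the $k_j$ are independent and uniform on $\{0,\dots,N-1\}$. Summing geometric series gives $|\widehat\mu(k)|\leq C|k|^\tau/N$ for $k\neq0$. Fix a smooth function $\chi\geq0$ of integral one supported in the unit ball. For small $\eta>0$, let $\chi_\eta$ be the periodization of any translate of $\eta^{-2d}\chi(\cdot/\eta)$. Then
$$
\Big|\int\chi_\eta\,d\mu-1\Big|\leq\frac CN\sum_{k\neq0}|\widehat\chi(\eta k)|\,|k|^\tau\leq\frac{C'}{N\eta^{\tau+2d}} .
$$
Hence every point of the torus is within $O(N^{-1/(\tau+2d)})$ of the support of $\mu$. Lifting to a bounded subset of $\C^d$ requires coefficients of size $O(N)$ for the basis vectors. This proves the first claim.

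For the second, translate the set so that it contains $0$. Since it lies in no hyperplane, it then contains a basis, and the $\theta^{(j)}$ are algebraic. For each $k\neq0$, some $k\cdot\theta^{(j)}$ is not an integer, because otherwise the set would lie in a progression \eqref{eq:AP}. Liouville's inequality \cite[Chapter 3]{Waldschmidt} now gives \eqref{eq:dioph}.
\end{proof}

The Bargmann transform
$$
\mathcal Bf(z)=\int_{\R^d} f(t)e^{2\pi t\cdot z-\pi|t|^2-\frac\pi2z\cdot z}\,dt
$$
maps $L^2(\R^d)$ injectively into $\ft_{\pi/2}$, and its range contains all exponentials $e^{\xi\cdot z}$. For $T=\sum_j\langle\cdot,h_j\rangle f_j$, it follows from \cite[Proposition 3.4.1]{Groechenig} that
\begin{equation}\label{eq:husimi}
\mathcal Q_T(z)=e^{-\pi|z|^2}\sum_j\mathcal Bf_j(z)\overline{\mathcal Bh_j(z)} .
\end{equation}
All our counterexamples come from the next lemma, which extends the constructions with exponentials in \cite{AW,Liehr}.

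\begin{lemma}\label{lma:counter}
Let $\xi\in\C^d\setminus\{0\}$, $y(z)=\im(\xi\cdot z)$ and $c\in\C^m\setminus\{0\}$.
\begin{enumerate}
\item A linear combination of $r$ of the functions $e^{iky}$, $k\in\Z$, has the form $\sum_{j=1}^rF_j\overline{H_j}$ with $F_j,H_j\in\ft_\alpha$ for every $\alpha>0$.
\item The zero set of $p=\re\sum_{k=1}^mc_ke^{iky}$ does not separate the states of rank at most $m$.
\end{enumerate}
In particular, a subset of \eqref{eq:AP} is not a uniqueness set of any rank $r\geq2$, and it does not separate the states of rank one.
\end{lemma}

\begin{proof}
With $E_k(z)=e^{k\xi\cdot z/2}$ we have $e^{iky}=E_k\overline{E_{-k}}$, which gives (1).

For (2), note that $a\mapsto\int e^{-\pi|z-a|^2}p(z)\,dz$ is a real trigonometric polynomial without constant term. It therefore vanishes at some $a\in\C^d$. Put $E(z)=e^{\pi\overline a\cdot z-\pi|a|^2/2}$. Then
$$
4e^{-\pi|z-a|^2}p=e^{-\pi|z|^2}\sum_{k=1}^m\Big(|E(c_kE_k+E_{-k})|^2-|E(c_kE_k-E_{-k})|^2\Big).
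$$
By \eqref{eq:husimi}, the right-hand side equals $\mathcal Q_{T_+}-\mathcal Q_{T_-}$ for positive operators $T_\pm$ of rank at most $m$. They are distinct because $p\not\equiv0$. They have the same trace because $\int\mathcal Q_T=\|\varphi\|_2^2\operatorname{tr}T$. This trace is positive, and dividing by it proves (2).

The last assertion follows by applying (1) and (2) to $\sin(y-b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
If $\Lambda$ lies in an arithmetic progression of lines, then so does $\Lambda^{[r+1]}$, and Lemma \ref{lma:counter} applies.

Otherwise fix $\lambda_0\in\Lambda$. The group $G$ generated by $\Lambda-\lambda_0$ is dense and finitely generated. We claim that at most four elements of $\Lambda-\lambda_0$ already generate a dense subgroup. Start with two which form an $\R$-basis. Let $G'$ be the closure of the group generated by the elements chosen so far, and suppose that $G'\neq\C$. If all elements of $\Lambda-\lambda_0$ had finite order modulo $G'$, then $G\subseteq k^{-1}G'$ for some $k\in\N$, contrary to density. So we can add an element of infinite order in the compact group $\C/G'$. This raises the dimension of $G'$, and the claim follows after at most two such steps.

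We have found a set $S\subseteq\Lambda$ of at most five points which lies in no arithmetic progression of lines. Apply Theorem \ref{thm:main} with $q=4$ and $A=B=\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:periodic}]
With $S=\{0,\gamma_1,\dots,\gamma_{2d},s\}$ we have $\cU=\Gamma+\Gamma+S^{[r-1]}$. The group $\Gamma+\Z s$ is dense if $1,\theta_1,\dots,\theta_{2d}$ are linearly independent over $\Q$, and it lies in a progression \eqref{eq:AP} otherwise. Hence (1) and (2) follow from Theorem \ref{thm:main} and Lemmas \ref{lma:dioph} and \ref{lma:counter}.

For (3), let $\Gamma$ be any lattice, and choose $\xi\neq0$ with $\im(\xi\cdot\gamma)\in2\pi\Z$ for all $\gamma\in\Gamma$. The functions $e^{iky}$, $1\leq k\leq r$, are $\Gamma$-periodic and linearly independent. Vanishing on $r-1$ translates of $\Gamma$ imposes $r-1$ linear conditions on their span. There is a nonzero solution, and Lemma \ref{lma:counter}(1) applies.
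\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:states}]
Let $T$ be the difference of two density operators of rank at most $m$. If $\mathcal Q_T$ vanishes on a uniqueness set of rank $2m$ for $\ft_{\pi/2}$, then it vanishes identically by \eqref{eq:husimi}. The function $\sum_j\mathcal Bf_j(z)\overline{\mathcal Bh_j(w)}$ is holomorphic in $z$, antiholomorphic in $w$, and zero on the diagonal. It is therefore zero everywhere, and $T=0$.

Now let $2m-1$ translates of a lattice be given, and choose $\xi$ as in the preceding proof. The functions $p$ in Lemma \ref{lma:counter}(2) are periodic and depend linearly on $2m$ real parameters. Hence one of them vanishes on all the given translates, and their union does not separate the states of rank at most $m$. The last assertion follows from Theorem \ref{thm:periodic}(2) with $r=2m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quasi}]
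Corollary \ref{cor:states} shows that (2) implies (3), and Lemma \ref{lma:counter} shows that (3) implies (1).

Assume (1), and fix $r$ and $\alpha$. Choose $p_0\in\mathcal L$ and an open ball $O\subseteq\R^e$ centered at $0$ with $\pi_2(p_0)+O^{[r+1]}\subseteq\Omega$. Since $\pi_2(\mathcal L)$ is dense, every $p\in\mathcal L$ can be joined to $0$ by a finite chain in $\mathcal L$ whose steps are mapped into $O$ by $\pi_2$. Thus $\Lambda(O)$ generates the finitely generated group $\pi_1(\mathcal L)$. Let $S\subseteq\Lambda(O)$ be a finite generating set containing $0$. The group contains $\Lambda$, so it is dense by (1). Hence $S$ lies in no arithmetic progression of hyperplanes. If $d\geq2$, it is Diophantine by Lemma \ref{lma:dioph}.

The sets $A=\pi_1(p_0)+\Lambda(O)$ and $B=\Lambda(O)$ are $R$-dense for some $R$, and
$$
tA+tB+(tS)^{[r-1]}\subseteq t\Lambda .
$$
Theorem \ref{thm:main} gives (2) with $t_0=\delta/R$.
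\end{proof}

The argument also shows that $\Lambda-\Lambda$ generates $\pi_1(\mathcal L)$. In the example following Theorem \ref{thm:quasi}, this is the dense group $\Z[\zeta]$, so (1) holds there.

\begin{proof}[Proof of Corollary \ref{cor:windows}]
The translates of $P$ span a finite-dimensional space. So there is a finite expansion $\overline{P(t-x)}=\sum_ja_j(x)b_j(t)$ with exponential polynomials $a_j,b_j$. For $z=x-i\omega$ this gives
$$
V_gf(x,\omega)=\varphi(x)\sum_ja_j(x)G_j(z),\qquad G_j(z)=\int_{\R^d}f(t)b_j(t)\varphi(t)e^{2\pi t\cdot z}\,dt .
$$
The functions $G_j$ are entire, and $|G_j(z)|\leq Ce^{\pi|z|^2+C|z|}$ by the Cauchy--Schwarz inequality. Since $x=(z+\overline z)/2$, each product $a_j(x)\overline{a_k(x)}$ is a finite sum of terms $E(z)\overline{E'(z)}$ with exponential polynomials $E,E'$. Consequently, $\varphi(x)^{-2}|V_gf|^2$ is a sum of at most $r_0$ terms $F\overline H$ with $F,H\in\ft_{2\pi}$, where $r_0$ depends only on $g$.

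Put $r=2r_0$. If $|V_gf|=|V_gh|$ on $\cU$, then this equality holds on all of $\R^{2d}$. Up to a rotation of the variables, the Fourier transform of $|V_gf|^2$ is $V_ff\cdot\overline{V_gg}$; see \cite{GKR}. The function $V_gg$ is real-analytic and nonzero at the origin, hence nonzero almost everywhere. It follows that $V_ff=V_hh$. By Fourier inversion, $f(t)\overline{f(t')}=h(t)\overline{h(t')}$ almost everywhere. Thus $f$ and $h$ differ by a unimodular constant.
\end{proof}

\end{document}
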